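\documentclass[journal,twoside,letterpaper]{ieeeconf}

\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Graph}{{\cal G}}
\newcommand{\Adj}{{\cal A}}
\newcommand{\Cone}{{\cal C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ve}{v^{\rm e}}
\newcommand{\vo}{v^{\rm o}}

\begin{document}

\title{Frustration Can Defeat Global Synchronization on Nearly Complete Graphs and Expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identical Kuramoto oscillators synchronize from almost every initial state on any sufficiently dense graph and on any sufficiently good regular expander.
We prove that both guarantees fail for the Kuramoto-Sakaguchi model at every frustration $\varphi\in(0,\pi/2)$, however small.
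For each such $\varphi$ and each $\epsilon>0$, we construct undirected, unweighted, regular graphs on $n$ nodes, of degree at least $(1-\epsilon)n$, with an exponentially stable periodic orbit along which the phases drift and the order parameter is zero.
We also obtain arbitrarily large examples of a fixed degree $d$ whose nontrivial eigenvalues are at most $\epsilon d$ in modulus.
The graphs depend on $\varphi$.
Hence the critical connectivity, which is below $3/4$ without frustration, equals one with it.
The Jacobian is strongly unstable at every point of our orbits.
Their stability comes from a topological argument that spreads the expansion evenly over many weakly damped directions.
\end{abstract}

\section{Introduction}
Whether a population of oscillators falls into step depends on who is coupled to whom.
One expects that enough links, or well enough distributed links, leave synchrony as the only possible outcome.
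The usual setting for this question is the Kuramoto model~\cite{Kur84}, together with the Kuramoto-Sakaguchi model~\cite{Sak86}, in which a frustration angle $\varphi$ accounts for delays or transmission losses.

The local theory of these models is well developed.
Winding cells organize their synchronous states~\cite{Jaf22,Del22}.
Delabays and Bullo~\cite{DB23}, whose work is our starting point, proved that the frustrated model is semicontracting on phase-cohesive sets whose size grows with $\lambda_2/d_{\max}$, the ratio of algebraic connectivity to maximal degree.
Each winding cell holds at most one synchronous state within such a set.
They left regions of attraction as an open question.

Without frustration there is also a global theory.
Taylor~\cite{Tay12} showed that identical oscillators synchronize from almost every initial state once each node is linked to $94\%$ of the others.
This fraction was lowered in~\cite{LXB19}, brought to $3/4$ in~\cite{KST21}, and recently pushed below $3/4$~\cite{LZ26} and down to $0.717$~\cite{OK26a}; see~\cite{OK26b,FV26} for lower bounds and for the critical value.
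Spectral expansion works as well: a $d$-regular graph is globally synchronizing if its nontrivial eigenvalues are at most $0.08\,d$ in modulus~\cite{ABK22}.
These proofs use the gradient structure of the model, which reduces the question to a study of equilibria.

Frustration removes the gradient structure.
The complete graph still synchronizes for every $\varphi<\pi/2$~\cite{WS94}.
Other networks can support chimeras and weak chimeras~\cite{Abr08,AB15}, but the classical examples have $\varphi$ close to $\pi/2$ or weakly linked modules.
To our knowledge, it was not known whether some density below one, or some amount of expansion, forces global synchronization at a given small frustration.

We show that the answer is no, for every $\varphi\in(0,\pi/2)$.
We first construct a weighted network with almost equal weights and a stable drifting orbit (Theorem~\ref{thm:template}).
We then embed it in any sufficiently good expander whose degree is large compared with $\log n$, provided a fixed integer divides $n$ (Theorem~\ref{thm:main}).
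The embedding deletes an arbitrarily small fraction of the edges at each node, and the choice of edges depends on $\varphi$.
It applies to complete graphs and to random graphs, and it leads to examples of bounded degree (Corollary~\ref{cor:main}).
The same construction works for $\varphi=0$ with an arbitrarily small spread of natural frequencies.

The difficulty is that incoherent states of a nearly complete graph are strongly unstable.
The mean field expands some direction at a rate of order $n$, and the missing edges provide a damping of order $\epsilon n$ at best.
However, the mean field has rank two, so volumes of high dimension still shrink: our orbit is $k$-contracting~\cite{Mul90,WKM22} for large $k$.
We tune the graph so that the $k$ leading Floquet multipliers have the same modulus, and they must then all be stable.

Equalizing multipliers to create sinks is an idea from smooth dynamics~\cite{Man82,BDP03,BGV06}, where the linearization may be perturbed freely at each point of an orbit.
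Here only constant symmetric edge weights are available.
We use instead the change of sign of a real eigenvector carried around a degeneracy~\cite{HL63}, combined with the Poincar\'e-Miranda theorem.
Replacing nodes by large classes of nodes is a familiar step for dense Kuramoto networks~\cite{CM15}.

Section~\ref{sec:model} introduces the model and Sec.~\ref{sec:slow} the linear theory that we need.
The weighted network is built in Sec.~\ref{sec:template} and the results for graphs are given in Sec.~\ref{sec:graphs}.

\section{The Kuramoto-Sakaguchi model on regular graphs}\label{sec:model}
All graphs are simple, undirected, and unweighted.
A graph $\Graph$ on $n$ nodes has adjacency matrix $\Adj=(a_{ij})$.
We write $J_n$ for the $n\times n$ matrix of ones, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_*$ for the sum of the singular values.

\subsection{\bf The model}
In the convention of~\cite{DB23}, the model with frustration $\varphi\in[0,\pi/2)$ is
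$\dot x_i=\omega_i-\sum_j a_{ij}[\sin(x_i-x_j-\varphi)+\sin\varphi]$.
On a regular graph, a rotating frame removes the constant term and leaves
\begin{align}\label{eq:ks}
 \dot x_i=\omega_i+\sum\nolimits_{j}a_{ij}\sin(x_j-x_i+\varphi)\, .
\end{align}
Our examples are regular, so they cover both conventions.
For \emph{identical} oscillators we take $\omega_i=0$.
The \emph{reduced model} is Eq.~\eqref{eq:ks} on the $n$-torus modulo a common rotation of all phases.

\subsection{\bf Drift cycles, expanders, and templates}

{\bf Global synchronization.}
A graph is \emph{globally synchronizing at $\varphi$} if, for identical oscillators, almost every trajectory of the reduced model converges to the state $x_1=\dots=x_n$.
The \emph{critical connectivity} $\mu_c(\varphi)$ is the supremum of $d_{\min}/(n-1)$ over the graphs that are not, where $d_{\min}$ is the minimal degree.

{\bf Drift cycles.}
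A \emph{stable drift cycle} is a periodic orbit of the reduced model such that
\begin{itemize}
 \item all nontrivial Floquet multipliers lie in the open unit disk;
 \item the order parameter $n^{-1}\sum_je^{{\rm i}x_j}$ vanishes at all times;
 \item some phase difference gains $2\pi$ in each period.
\end{itemize}
Such an orbit attracts an open set of initial states exponentially fast.
These states synchronize neither in phase nor in frequency.

{\bf Expanders.}
A graph is a \emph{$(d,\eta)$-expander} if every degree is within $\eta d$ of $d$ and $\|\Adj-(d/n)J_n\|\le\eta d$.
For a $d$-regular graph this means that all nontrivial eigenvalues of $\Adj$ have modulus at most $\eta d$, and it implies $\lambda_2/d_{\max}\ge1-\eta$.

{\bf Templates.}
A \emph{template} is a finite set of classes $\alpha$, with masses $m_\alpha>0$ of sum one and symmetric weights $W_{\alpha\beta}$ such that $\sum_\beta m_\beta W_{\alpha\beta}=1$ for each $\alpha$.
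Its dynamics is
\begin{align}\label{eq:template}
 \dot x_\alpha=\omega_\alpha+\sum\nolimits_\beta m_\beta W_{\alpha\beta}\sin(x_\beta-x_\alpha+\varphi)\, .
\end{align}
Stable drift cycles are defined as above, with order parameter $\sum_\alpha m_\alpha e^{{\rm i}x_\alpha}$.
The \emph{damping} of class $\alpha$ is
\begin{align}\label{eq:damping}
 \Gamma_\alpha=\sum\nolimits_\beta m_\beta W_{\alpha\beta}\cos(x_\beta-x_\alpha+\varphi)\, .
\end{align}

\section{Slowly varying linear systems}\label{sec:slow}
Let $A(\theta,p)$ be real matrices of size at least $r+1$, continuous in $\theta\in\mathbb R$ and $p\in[0,1]^r$.
The underlying inner product may depend continuously on $p$.
Assume that
\begin{align}\label{eq:half}
 A(\theta+\pi,p)=D\,A(\theta,p)\,D
\end{align}
for a fixed isometry $D$ with $D^2=I$, and let $B$ be a fixed real matrix commuting with $D$.
For small $\nu>0$ consider
\begin{align}\label{eq:slow}
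 \dot v=[A(\nu t,p)+\nu B]\,v\, ,
\end{align}
with fundamental matrix $\Phi(t)$, $\Phi(0)=I$.
By Eq.~\eqref{eq:half}, the monodromy matrix is $\Phi(2\pi/\nu)=\Psi^2$, where $\Psi=D\,\Phi(\pi/\nu)$.
Let $\zeta_1,\zeta_2,\dots$ be the eigenvalues of $\Psi$, by decreasing modulus.

{\bf Gaps and signs.}
Order the eigenvalues of $A(\theta,p)$ by decreasing real part.
We say that $A(\cdot,p)$ has a \emph{gap at $j$} if, for every $\theta$, the $j$th real part is strictly larger than the next one.
The first $j$ eigenvalues then have a real invariant subspace $E_j(\theta)$, which is continuous in $\theta$ and satisfies $E_j(\theta+\pi)=DE_j(\theta)$.
Orient $E_j(\theta)$ continuously in $\theta\in\mathbb R$.
The \emph{sign} $\chi_j$ is $+1$ if $D\colon E_j(\theta)\to E_j(\theta+\pi)$ preserves orientation, and $-1$ otherwise.
It is constant under continuous deformations that preserve the gap and Eq.~\eqref{eq:half}.

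{\bf Compound matrices.}
We use the following facts~\cite{Mul90}.
If $\dot\Phi=X(t)\Phi$, the exterior power $\Lambda^j\Phi$ solves the linear equation whose matrix is the additive compound $X^{[j]}$.
The eigenvalues of $X^{[j]}$ are the sums of $j$ eigenvalues of $X$ with distinct indices, and those of $\Lambda^j\Psi$ are the corresponding products of the $\zeta_i$.
The Euclidean logarithmic norm of $X^{[j]}$ is the sum of the $j$ largest eigenvalues of the symmetric part of $X$.
Therefore,
\begin{align}\label{eq:volume}
 \|\Lambda^j\Phi(t)\|\le\exp\int_0^t\|X(s)\|_*\,ds\, .
\end{align}

\begin{lemma}[Sign of the leading multipliers]\label{lem:sign}
 Suppose that $A(\cdot,p)$ has a gap at $j$, with sign $\chi$, for all $p$ in a compact set.
 Then, for all small $\nu$ and all $p$ in that set, $|\zeta_j|>|\zeta_{j+1}|$ and the product $\zeta_1\cdots\zeta_j$ is real with sign $\chi$.
\end{lemma}

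\begin{proof}
The matrix $A^{[j]}(\theta)$ has a simple real eigenvalue $\lambda(\theta)$ that exceeds the real parts of all its other eigenvalues.
A unit eigenvector $w(\theta)$ is the wedge product of an oriented orthonormal basis of $E_j(\theta)$, so $(\Lambda^jD)\,w(\pi)=\chi\,w(0)$.
Let $Y(\theta)$ be the complementary invariant subspace, and define the cone
\begin{align*}
 \Cone(\theta)=\{a\,w(\theta)+z\colon z\in Y(\theta),\ \|z\|\le a\}\, .
\end{align*}
Then $(\Lambda^jD)\,\Cone(\pi)=\chi\,\Cone(0)$.

By compactness, there is $T_0$ such that $\exp[T(A^{[j]}-\lambda I)]$ has norm at most $1/4$ on $Y$ for all $T\ge T_0$, $\theta$, and $p$.
Divide $[0,\pi/\nu]$ into intervals of length $T\in[T_0,2T_0]$.
On the interval starting at $\theta/\nu$, the propagator of the $j$th compound of Eq.~\eqref{eq:slow} is $\exp[TA^{[j]}(\theta)]+o(1)$ as $\nu\to0$, uniformly in $\theta$ and $p$.
Over this interval, $w$ and $Y$ change by $o(1)$.
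For small $\nu$, the propagator thus maps $\Cone(\theta)\setminus\{0\}$ into the interior of $\Cone(\theta+\nu T)$.

It follows that $\chi\,\Lambda^j\Psi$ maps $\Cone(0)\setminus\{0\}$ into the interior of $\Cone(0)$.
By the Perron-Frobenius theorem for cones~\cite[Chap.~1]{BP94}, this matrix has a simple positive eigenvalue that is larger than the modulus of every other one.
This is the claim.
\end{proof}

\begin{lemma}[Equalization of multipliers]\label{lem:equal}
 Suppose that $\|A(\theta,p)\|_*<2$ for all $\theta$ and $p$.
 Suppose also that, for each $j=1,\dots,r$, there is a gap at $j$ with $\chi_j=+1$ on the face $p_j=0$ of the cube, and a gap at $j$ with $\chi_j=-1$ on the face $p_j=1$.
 Then for every small $\nu$ there is $p\in[0,1]^r$ such that
 \begin{align}\label{eq:equal}
  |\zeta_1|\le\exp\Big(\frac{2}{r+1}\cdot\frac{\pi}{\nu}\Big)\, .
 \end{align}
\end{lemma}

\begin{proof}
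Let $f_j(p)=(|\zeta_j|-|\zeta_{j+1}|)\,\zeta_1\cdots\zeta_j$.
The first factor is continuous.
Where it is positive, the product $\zeta_1\cdots\zeta_j$ is real, nonzero, and continuous, and this product is bounded on the cube.
Hence $f_j$ is a continuous real function that vanishes exactly where $|\zeta_j|=|\zeta_{j+1}|$.

By Lemma~\ref{lem:sign}, $f_j>0$ on the face $p_j=0$ and $f_j<0$ on the face $p_j=1$.
The Poincar\'e-Miranda theorem~\cite{Kul97} states that $r$ continuous functions with these signs have a common zero in the cube.
At such a zero, $|\zeta_1|=\dots=|\zeta_{r+1}|$.
Since $\|A+\nu B\|_*\le2$ for small $\nu$, Eq.~\eqref{eq:volume} gives
\begin{align*}
 |\zeta_1|^{r+1}=|\zeta_1\cdots\zeta_{r+1}|\le\|\Lambda^{r+1}\Psi\|\le e^{2\pi/\nu}\, ,
\end{align*}
which is Eq.~\eqref{eq:equal}.
\end{proof}

\section{Stable drift with almost equal weights}\label{sec:template}
Fix $\varphi\in[0,\pi/2)$ and $\epsilon\in(0,1)$.
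Define $q_0$ and $b$, and choose an integer $r$, by
\begin{align}\label{eq:constants}
 q_0=\frac{\cos^2\varphi}{5}\, ,\quad b=\frac{\epsilon q_0}{20}\, ,\quad (r+1)\,b\cos\varphi>2\, .
\end{align}
Four positive numbers $\delta,\sigma,\nu,\kappa$ will be chosen later, in this order, each small in terms of the preceding ones.

\subsection{\bf Three populations of antipodal pairs}
Take $r+2$ \emph{types}, grouped into the populations $P_1=\{1,\dots,r\}$, $P_2=\{r+1\}$, and $P_3=\{r+2\}$.
For $p\in[0,1]^r$, the populations have masses
\begin{align*}
 M_1=M_2=\frac{1-q}{2}\, ,\quad M_3=q=q_0+(1-2q_0)p_1\, .
\end{align*}
The mass of $P_1$ is shared equally among its types, and $m_k$ denotes the mass of type $k$.
Each type consists of two classes $(k,s)$, $s=\pm1$, of mass $m_k/2$ and natural frequency $\omega_k$.
The weights are
\begin{align}\label{eq:W}
 W_{(k,s),(l,s')}=1+S_{kl}+ss'\,U_{kl}\, ,
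\end{align}
where $S$ and $U$ are symmetric and $\sum_lm_lS_{kl}=0$.
This defines a template.

Consider the \emph{antipodal states}, $x_{(k,+1)}=y_k$ and $x_{(k,-1)}=y_k+\pi$.
At such a state the contributions of $1+S_{kl}$ to Eq.~\eqref{eq:template} cancel in pairs.
The antipodal states thus form an invariant set, on which
\begin{align}\label{eq:y}
 \dot y_k=\omega_k+\sum\nolimits_lm_lU_{kl}\sin(y_l-y_k+\varphi)\, .
\end{align}
Let $C_{kl}=\cos(y_l-y_k+\varphi)$, and write a perturbation of class $(k,s)$ as $\ve_k+s\,\vo_k$.
The linearization of Eq.~\eqref{eq:template} splits into an even and an odd part,
\begin{align}
 \dot v^{\rm e}_k&=\sum\nolimits_lm_lU_{kl}C_{kl}\,(\ve_l-\ve_k)\, ,\label{eq:even}\\
 \dot v^{\rm o}_k&=\sum\nolimits_lm_l(1+S_{kl})C_{kl}\,\vo_l-\Gamma_k\vo_k\, ,\label{eq:odd}
\end{align}
where $\Gamma_k=\sum_lm_lU_{kl}C_{kl}$ is the damping~\eqref{eq:damping}.
Equation~\eqref{eq:even} is the linearization of Eq.~\eqref{eq:y}.
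The matrix $S$ appears only in Eq.~\eqref{eq:odd}, so we can tune it without moving the orbit.

Set $U_{kl}=b_a/M_a$ if $k,l\in P_a$, and $U_{kl}=0$ between different populations.
We make the third population slightly faster than the others:
\begin{itemize}
 \item if $\varphi>0$, take all $\omega_k=0$, $b_1=b_2=b$, and $b_3=b+\nu/\sin\varphi$;
 \item if $\varphi=0$, take all $b_a=b$, $\omega_{r+2}=\nu$, and the other $\omega_k=0$.
\end{itemize}
Write vectors that are constant on populations as triples.
In the frame rotating at speed $b\sin\varphi$, Eq.~\eqref{eq:y} has the solution
\begin{align}\label{eq:orbit}
 y=(-\delta,\ \delta,\ \theta)\, ,\qquad\theta=\nu t\, .
\end{align}
Along it, Eq.~\eqref{eq:odd} reads
\begin{align}\label{eq:odd2}
 \dot v^{\rm o}=[A(\nu t,p)+\nu B-b\cos\varphi\,I]\,\vo\, ,
\end{align}
with $A_{kl}=m_l(1+S_{kl})C_{kl}$.
Here $B=0$ if $\varphi=0$, and otherwise $B$ is diagonal with the single nonzero entry $-\cot\varphi$ on $P_3$.
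Equation~\eqref{eq:half} holds for the matrix $D$ that changes the sign of the coordinate on $P_3$.
We use the inner product $\ip{u}{v}=\sum_km_ku_kv_k$.

\subsection{\bf The odd Jacobian}
Let $h_2,\dots,h_r$ be an orthonormal basis of the vectors supported on $P_1$ with zero mean, depending continuously on $q$.
The vectors
\begin{align*}
 e_0=(-1,\ 1,\ 0)\, ,\qquad e_1=(-q,\ -q,\ 1-q)
\end{align*}
have zero mean and are orthogonal.
For $j=2,\dots,r$, put
\begin{align*}
 g_j=(1-p_j)e_0+p_je_1\, ,\qquad\ell_j=\frac{(r+2-j)\,\delta^2}{\cos\varphi}\, ,
\end{align*}
and define
\begin{align}\label{eq:S}
 S=\sum_{j=2}^r\Big[\frac{\ell_j}{\cos\varphi}\,h_jh_j^\top+\sigma\,(h_jg_j^\top+g_jh_j^\top)\Big]\, .
\end{align}
This matrix is symmetric and satisfies $\sum_lm_lS_{kl}=0$.

Let $(A_0)_{kl}=m_lC_{kl}$ be the mean-field part of $A$.
Let $g_j'$ and $g_j''$ be the vectors with entries $(g_j)_kC_{1k}$ and $(g_j)_kC_{k1}$, which are constant on populations.
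Since $C_{kl}=\cos\varphi$ for $k,l\in P_1$,
\begin{align}
 Av={}&A_0v+\sum\nolimits_j\ell_j\ip{h_j}{v}h_j\notag\\
 &+\sigma\sum\nolimits_j\big[\ip{g_j'}{v}h_j+\ip{h_j}{v}g_j''\big]\, .\label{eq:A}
\end{align}
The next lemma shows that one eigenvalue of $A_0$ dips below all the levels $\ell_j$ near $\theta=0$, and that its eigenvector turns during the dip.
Define $\tau_j>0$ by $(1-q)(1+q\tau_j^2)=r+2-j$, and fix $\bar\tau$ larger than the maximum of $\tau_j$ over $j$ and $q\in[q_0,1-q_0]$.

\begin{lemma}[Spectrum of the mean field]\label{lem:mean}
 For small $\delta$, the following hold uniformly in $q$.

 (a) We have $\|A_0\|_*\le1$.
 The range of $A_0$ is the plane $F(\theta)=\spn(\cos y,\sin y)$, and its two nonzero eigenvalues $\lambda_\pm$ satisfy $\re\lambda_+\ge\frac12\cos\varphi\ge\re\lambda_->0$.

 (b) For each $j\ge2$ there is $\theta_j>0$, with $\theta_j/\delta\to\tau_j$ as $\delta\to0$, such that $\re\lambda_-<\ell_j$ for $|\theta|<\theta_j$ and $\re\lambda_->\ell_j$ for $\theta_j<|\theta|\le\pi/2$.

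 (c) For $\theta=\delta\tau$ with $|\tau|\le\bar\tau$, the eigenvalues $\lambda_\pm$ are real and distinct.
 The matrix $A_0$ and its adjoint have continuous eigenvectors $u$ and $u^*$ for $\lambda_-$, both of which tend to $e_0+\tau e_1$ as $\delta\to0$, uniformly in $\tau$.
\end{lemma}

\begin{proof}
We have
\begin{align*}
 A_0v=\ip{\cos(y+\varphi)}{v}\cos y+\ip{\sin(y+\varphi)}{v}\sin y\, .
\end{align*}
The Cauchy-Schwarz inequality gives $\|A_0\|_*\le1$.
Both $A_0$ and its adjoint take values in $F(\theta)$.
The trace of $A_0$ is $\cos\varphi$, and $C_{kk}C_{ll}-C_{kl}C_{lk}=\sin^2(y_k-y_l)$.
Summing the principal minors of order two, we find that $\lambda_\pm$ are the roots of $\lambda^2-\lambda\cos\varphi+Q(\theta)$, where
\begin{align}\label{eq:Q}
 Q(\theta)=M_1^2\sin^22\delta+M_1q\,(1-\cos2\delta\cos2\theta)>0\, .
\end{align}
This proves (a).

The function $Q$ is even and increases on $[0,\pi/2]$.
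The real part of $\lambda_-$ increases strictly with $Q$ until it reaches $\frac12\cos\varphi$, and is constant afterwards.
Moreover, $Q(\delta\tau)/\delta^2\to(1-q)(1+q\tau^2)$, and $\lambda_-=Q/\cos\varphi+O(Q^2)$ for small $Q$.
This proves (b) and the first claim of (c).

For $\theta=\delta\tau$, the basis $(\cos y,\delta^{-1}\sin y)$ of $F(\theta)$ tends to the pair $\bm1$, $(-1,1,\tau)$.
Both $A_0$ and its adjoint tend to the map $v\mapsto\cos\varphi\,\ip{\bm1}{v}\bm1$.
On the limiting plane this map has the simple eigenvalues $\cos\varphi$ and $0$, and its kernel is spanned by $(-1,1,\tau)-q\tau\bm1=e_0+\tau e_1$.
Continuity of eigenvectors for simple eigenvalues completes the proof.
\end{proof}

\begin{lemma}[Signs on the faces]\label{lem:faces}
 For small $\delta$, and then small $\sigma$, the family~\eqref{eq:A} satisfies the hypotheses of Lemma~\ref{lem:equal}.
\end{lemma}

\begin{proof}
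Since $A-A_0\to0$ as $\delta,\sigma\to0$, the bound $\|A\|_*<2$ follows from Lemma~\ref{lem:mean}(a).

\emph{The gap at $j=1$.}
First let $\delta=\sigma=0$.
Then $A=A_0$ and $Q=q(1-q)\sin^2\theta$.
For $q\in[0,q_0]\cup[1-q_0,1]$ we have $Q<\frac14\cos^2\varphi$, so there is a gap at $1$.
We may thus compute its sign at $q=0$ and at $q=1$, where $A_0$ has rank one.
The leading eigenvectors are
\begin{align*}
 w(\theta)&=(\cos\varphi,\ \cos\varphi,\ \cos(\theta-\varphi))&&\text{at }q=0\, ,\\
 w(\theta)&=(\cos(\theta+\varphi),\ \cos(\theta+\varphi),\ \cos\varphi)&&\text{at }q=1\, .
\end{align*}
They satisfy $w(\theta+\pi)=Dw(\theta)$ and $w(\theta+\pi)=-Dw(\theta)$, respectively.
Hence $\chi_1=+1$ for $p_1=0$ and $\chi_1=-1$ for $p_1=1$.
The gap and its sign persist for small $\delta$ and $\sigma$, uniformly in $p_2,\dots,p_r$.

\emph{The gap at $j\ge2$.}
Let $p_j\in\{0,1\}$, with the other parameters arbitrary.
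By Lemma~\ref{lem:mean}(c), as $\delta\to0$ with $\theta=\delta\tau$, both
\begin{align}\label{eq:couplings}
 \ip{g_j'}{u}\quad\text{and}\quad\ip{u^*}{g_j''}
\end{align}
tend to $\cos\varphi\,\ip{g_j}{e_0+\tau e_1}$, and $\ip{u^*}{u}$ has a positive limit.
For $p_j=0$ the limit of the numbers~\eqref{eq:couplings} is positive.
For $p_j=1$ it has the sign of $\tau$.
Fix $\delta$ so small that $\ip{u^*}{u}>0$ and that these two numbers have the sign of their limit at $\theta=\pm\theta_j$.
Call this sign $\varsigma_\pm$.
Then
\begin{align}\label{eq:signs}
 \varsigma_-\varsigma_+=+1\ \text{ if }p_j=0\, ,\qquad\varsigma_-\varsigma_+=-1\ \text{ if }p_j=1\, .
\end{align}

For $\sigma=0$, the eigenvalues of $A$ are $\lambda_+$, $\lambda_-$, $0$, and $\ell_2>\dots>\ell_r$.
On $[-\pi/2,\pi/2]$, the $j$th and $(j+1)$th real parts coincide only at $\pm\theta_j$.
Let $u_+$ be a continuous eigenvector for $\lambda_+$ on $|\theta|\le\delta\bar\tau$.
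Then, for $\sigma=0$,
\begin{align*}
 E_j&=F(\theta)\oplus\spn(h_2,\dots,h_{j-1})&&\text{if }|\theta|>\theta_j\, ,\\
 E_j&=\spn(u_+,h_j,h_2,\dots,h_{j-1})&&\text{if }|\theta|<\theta_j\, .
\end{align*}
Choose short closed windows around $\pm\theta_j$ on which the pair $\{\lambda_-,\ell_j\}$ is separated from the other eigenvalues and the numbers~\eqref{eq:couplings} keep their sign.
Outside the windows, the gap persists for small $\sigma$, and $E_j$ is close to the spaces just listed.

Inside a window, let $\Pi_\sigma$ be the spectral projection onto the perturbed pair of eigenvalues.
It commutes with $A$, and $\Pi_\sigma=\Pi_0+O(\sigma)$.
By Eq.~\eqref{eq:A}, in the basis $(\Pi_\sigma u,\Pi_\sigma h_j)$ the restriction of $A$ has the off-diagonal entries
\begin{align*}
 \sigma\ip{g_j'}{u}+O(\sigma^2)\, ,\qquad\sigma\,\frac{\ip{u^*}{g_j''}}{\ip{u^*}{u}}+O(\sigma^2)\, .
\end{align*}
For small $\sigma$ both have the sign $\varsigma_\pm$.
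The two eigenvalues are therefore real and distinct, and the larger one has an eigenvector
\begin{align}\label{eq:upper}
 c_1\,\Pi_\sigma u+\varsigma_\pm\,c_2\,\Pi_\sigma h_j\, ,\qquad c_1,c_2>0\, .
\end{align}
In the window, $E_j$ is spanned by this vector and by small perturbations of $u_+,h_2,\dots,h_{j-1}$.
This proves the gap at $j$.
All choices are uniform on the two faces, by compactness.

It remains to follow the orientation from $\theta=-\pi/2$ to $\pi/2$.
The frame $(\cos y,\sin y,h_2,\dots,h_{j-1})$ at $\theta+\pi$ is the image under $D$ of the frame at $\theta$.
On $|\theta|\le\delta\bar\tau$, the basis $(u_+,u)$ of $F(\theta)$ has constant orientation relative to $(\cos y,\sin y)$.
By Eq.~\eqref{eq:upper}, continuation through the first window replaces $u$ by $\varsigma_-h_j$, and continuation through the second replaces $h_j$ by $\varsigma_+u$, up to positive factors and small errors.
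Thus $\chi_j=\varsigma_-\varsigma_+$, and Eq.~\eqref{eq:signs} concludes the proof.
\end{proof}

We can now stabilize the orbit.

\begin{theorem}[Stable drift in a template]\label{thm:template}
 Let $\varphi\in[0,\pi/2)$ and $\epsilon\in(0,1)$.
 There is a template with rational masses and weights, satisfying $|W_{\alpha\beta}-1|\le\epsilon/4$, that has a stable drift cycle.
 Its natural frequencies are zero if $\varphi>0$, and lie in $[0,\epsilon]$ if $\varphi=0$.
 At every point of the cycle all dampings $\Gamma_\alpha$ are positive, and the Jacobian has an eigenvalue with real part larger than $\frac13\cos\varphi$.
\end{theorem}

\begin{proof}
Choose $\delta$ and $\sigma$ as in Lemma~\ref{lem:faces}, small enough that $|S_{kl}|\le\epsilon/10$.
Then choose a small $\nu$ and a point $p$ as in Lemma~\ref{lem:equal}.
By Eqs.~\eqref{eq:equal} and~\eqref{eq:constants}, the Floquet multipliers of Eq.~\eqref{eq:odd2} have modulus at most
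\begin{align*}
 \exp\Big[\frac{2\pi}{\nu}\Big(\frac{2}{r+1}-b\cos\varphi\Big)\Big]<1\, .
\end{align*}

In Eq.~\eqref{eq:even}, the directions $h_2,\dots,h_r$ decay at the rate $b\cos\varphi$, and the three phases of the populations are neutral.
Two neutral directions are the common rotation and the direction of the flow.
The third is the phase difference $\psi$ between $P_2$ and $P_1$.
To stabilize it, set $U_{kl}=\kappa$ between these two populations.
Equation~\eqref{eq:y} then gives
\begin{align*}
 \dot\psi=\omega_{r+1}+(b_2-b_1)\sin\varphi-\kappa(1-q)\cos\varphi\sin\psi\, .
\end{align*}
Increase $b_2$ (if $\varphi>0$) or $\omega_{r+1}$ (if $\varphi=0$) by $O(\kappa)$, so that $\psi=2\delta$ is an equilibrium.
It is exponentially stable.
The orbit~\eqref{eq:orbit} is still a solution of the reduced model, with speed $\nu+O(\kappa)$.
For small $\kappa$ the multipliers that were already stable remain so, and we have a stable drift cycle.

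Since $b/M_a\le\epsilon/10$, we have $|W_{\alpha\beta}-1|<\epsilon/4$ for small $\nu$ and $\kappa$.
The dampings are close to $b\cos\varphi$.
The matrix in Eq.~\eqref{eq:odd} is close to $A_0-b\cos\varphi\,I$.
By Lemma~\ref{lem:mean}(a) and $b\le1/100$, it has an eigenvalue with real part larger than $\frac13\cos\varphi$.

Finally, replace $q$ by a nearby rational number, with $S$ and $U$ given by the same formulas.
Then replace $S$ and $U$ by nearby rational symmetric matrices.
We can keep $\sum_lm_lS_{kl}=0$, because these linear equations have rational coefficients.
An exponentially stable periodic orbit persists under small perturbations, and so do the strict inequalities above and the gain of $2\pi$ per period.
The set of antipodal states is closed and invariant, and it meets the basin of the perturbed orbit.
It therefore contains that orbit, whose order parameter is still zero.
\end{proof}

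\section{Stable drift in dense graphs and expanders}\label{sec:graphs}
Every sufficiently good expander can be thinned slightly so that it reproduces the template exactly, up to a divisibility condition and a lower bound on its degree.

\begin{theorem}[Loss of global synchronization]\label{thm:main}
 Let $\varphi\in(0,\pi/2)$ and $\epsilon\in(0,1)$.
 There are an integer $N$ and a number $\eta>0$ with the following property.
 Let $\Graph_0$ be a $(d_0,\eta)$-expander on $n$ nodes, where $N$ divides $n$ and $d_0\ge\eta^{-1}\log n$.
 Then $\Graph_0$ has a spanning $d$-regular subgraph $\Graph$ such that:

 (i) $d\ge(1-\epsilon)d_0$, and $\Graph$ is a $(d,\epsilon)$-expander;

 (ii) identical oscillators on $\Graph$ with frustration $\varphi$ have a stable drift cycle;

 (iii) at every point of this cycle, the Jacobian has an eigenvalue with real part larger than $\frac13d\cos\varphi$.

 The same statement holds for $\varphi=0$ if, in (ii), the oscillators are given suitable natural frequencies in $[0,\epsilon d]$.
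\end{theorem}

The proof is given in Appendices~\ref{app:subgraph} and~\ref{app:stability}.
We partition the nodes into classes and delete edges until each node of class $\alpha$ has exactly $d\,m_\beta W_{\alpha\beta}$ neighbors in class $\beta$.
States that are constant on classes then follow the template.
Expansion ensures that the damping controls all other perturbations.

\begin{corollary}\label{cor:main}
 Let $\varphi\in(0,\pi/2)$ and $\epsilon\in(0,1)$, and consider identical oscillators with frustration $\varphi$.

 (a) There are arbitrarily large regular graphs of degree at least $(1-\epsilon)n$ with a stable drift cycle.
 Hence $\mu_c(\varphi)=1$.

 (b) Let $n\to\infty$ through multiples of the integer $N$ of Theorem~\ref{thm:main}, and let $n\rho/\log n\to\infty$.
 With probability tending to one, the Erd\H{o}s-R\'enyi graph $G(n,\rho)$ has a spanning regular subgraph of degree at least $(1-\epsilon)n\rho$ with a stable drift cycle.

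 (c) For some fixed $d$, there are arbitrarily large $d$-regular $(d,\epsilon)$-expanders with a stable drift cycle.
\end{corollary}

\begin{proof}
For (a), apply Theorem~\ref{thm:main} to the complete graph, which is an $(n,1/n)$-expander.
For (b), the Chernoff and matrix Bernstein inequalities~\cite{JLR00,Tro12} show that $G(n,\rho)$ is an $(n\rho,\eta)$-expander with probability tending to one, for any fixed $\eta$.
Part (c) is proved in Appendix~\ref{app:lifts}.
\end{proof}

For $\epsilon\le0.08$, all these graphs are globally synchronizing at $\varphi=0$ by~\cite{ABK22}.
Their drift cycles are therefore caused by the frustration.

The graphs are also favorable cases for the semicontraction theorem of~\cite{DB23}, since $\lambda_2/d_{\max}\ge1-\epsilon$.
There is no conflict with that theorem.
By (iii), the logarithmic seminorm of the Jacobian is positive at every point of the cycle, for every seminorm with kernel $\spn(\bm1_n)$.
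The cycle stays outside all domains of semicontraction.

\section{Conclusion}
At any fixed frustration in $(0,\pi/2)$, no relative degree below one and no positive bound on the relative size of the nontrivial eigenvalues ensures global synchronization.
The multistability of a frustrated network cannot be read from its synchronous states alone, even when the network is almost complete.
Nor can an attractor be excluded from a region on the grounds that the Jacobian is unstable throughout that region.

Our results are worst-case statements.
Each graph is tuned to the value of $\varphi$.
Its stable periodic orbit persists on an open interval of frustrations, but we have no lower bound on the length of this interval or on the volume of the basin, and we expect both to be very small.
We also give no explicit bound on the size of the graphs.
We do not know whether $G(n,1/2)$ itself is globally synchronizing at a fixed $\varphi>0$, nor how many edges per node must be removed from the complete graph before drift becomes stable.

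\appendix

\subsection{Construction of the subgraph}\label{app:subgraph}
Take the template of Theorem~\ref{thm:template}, and let $c>0$ be the minimum of the dampings along its cycle.
Put $c'=\frac12\min(c,\epsilon)$ and $\xi=c'/12$.
Choose $N\ge4/c'$ so that all $N_\alpha=Nm_\alpha$ are integers larger than one, and so that the rational numbers
\begin{align*}
 W'_{\alpha\beta}=W_{\alpha\beta}\ \ (\alpha\ne\beta)\, ,\qquad W'_{\alpha\alpha}=\frac{N_\alpha}{N_\alpha-1}\,W_{\alpha\alpha}
\end{align*}
are at most $1+\epsilon/3$.
Below, $o(1)$ refers to $\eta\to0$ with these data fixed.
In this limit $d_0\to\infty$.

Let $t$ be the largest integer not exceeding $(1-\epsilon/2)d_0/N$ for which all $k_{\alpha\beta}=tW'_{\alpha\beta}$ are integers, and let $d=tN$.
For small $\eta$ we have $d\ge(1-\epsilon)d_0$.

\begin{lemma}[Regular factors]\label{lem:factor}
 Consider a bipartite graph with two sides of size $m$ and biadjacency matrix $X$.
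 Suppose that all its degrees are at least $(1-\eta')K$ and that $\|X-(K/m)J_m\|\le\eta'K$.
 Then it has a spanning $k$-regular subgraph for every positive integer $k\le(1-4\eta')K$.
\end{lemma}

\begin{proof}
By the max-flow min-cut theorem, it suffices to show that the number of edges between any two sets $V,V'$ on opposite sides satisfies $e(V,V')\ge k(|V|+|V'|-m)$.
We may assume that $|V|+|V'|>m$ and $|V|\le|V'|$.
Then $|V'|>m/2$, and the complement $V''$ of $V'$ in its side is smaller than $V$.
The norm bound gives $e(V,V'')\le K|V||V''|/m+\eta'K|V|$.
Hence
\begin{align*}
 e(V,V')\ge K|V|\Big(\frac{|V'|}{m}-2\eta'\Big)\ge(1-4\eta')K\,\frac{|V||V'|}{m}\, ,
\end{align*}
and $|V||V'|/m\ge|V|+|V'|-m$.
\end{proof}

Partition the nodes of $\Graph_0$ uniformly at random into $N$ cells of size $m=n/N$, and assign $N_\alpha$ cells to class $\alpha$.
Since $d_0\ge\eta^{-1}\log n$, the Chernoff bound for the hypergeometric distribution~\cite[Sec.~2.1]{JLR00} gives a partition in which every node has $(1+o(1))d_0/N$ neighbors in every cell.
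Fix such a partition and delete the edges inside the cells.

Take two distinct cells, of classes $\alpha$ and $\beta$, and write $k=k_{\alpha\beta}$ and $K=(1+\xi)k$.
Keep each edge between them independently with probability $KN/d_0$.
This number is at most $(1+\xi)(1+\epsilon/3)(1-\epsilon/2)<1$.
Let $X$ be the resulting biadjacency matrix.
Its expectation is within $\eta d_0$ of $(K/m)J_m$ in norm, because $\Graph_0$ is an expander.
With probability tending to one, the Chernoff bound shows that all degrees of $X$ are $(1+o(1))K$, and the matrix Bernstein inequality~\cite{Tro12} gives
\begin{align*}
 \|X-\mathbb EX\|=O\big(\sqrt{d_0\log n}+\log n\big)=o(K)\, .
\end{align*}
For small $\eta$ we can thus arrange, for all pairs of cells at once, that the degrees are within $\xi K/8$ of $K$ and that $\|X-(K/m)J_m\|\le\xi K/8$.

As $(1-\xi/2)(1+\xi)\ge1$, Lemma~\ref{lem:factor} gives a spanning $k$-regular subgraph, with matrix $X'$.
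The norm of $X-X'$ is at most its largest row or column sum, so
\begin{align}\label{eq:block}
 \|X'-(k/m)J_m\|\le3\xi k\le6\xi d/N\, .
\end{align}
Let $\Graph$ be the union of these subgraphs over all pairs of cells.
Each node of class $\alpha$ has exactly $tN_\beta W_{\alpha\beta}=d\,m_\beta W_{\alpha\beta}$ neighbors in class $\beta$, including when $\beta=\alpha$.
In particular, $\Graph$ is $d$-regular.

Let $\overline W$ be the $n\times n$ matrix equal to $W_{\alpha\beta}$ on pairs of nodes of classes $\alpha$ and $\beta$, and write
\begin{align}\label{eq:R}
 \Adj=(d/n)\,\overline W+R\, .
\end{align}
Replacing each block $X'$ of $\Adj$ by $(k/m)J_m$ changes $\Adj$ by at most $6\xi d$ in norm, by Eq.~\eqref{eq:block}.
After this replacement, $\Adj-(d/n)\overline W$ is block diagonal over the classes, and the block of class $\alpha$ has only the eigenvalues $0$ and $-k_{\alpha\alpha}$.
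Therefore,
\begin{align}\label{eq:Rbound}
 \|R\|\le(6\xi+2/N)\,d\le c'd\, .
\end{align}
It follows that $\|\Adj-(d/n)J_n\|\le\epsilon d/4+c'd\le\epsilon d$, which proves part (i) of Theorem~\ref{thm:main}.

\subsection{Proof of stability (Theorem~\ref{thm:main})}\label{app:stability}
Give the nodes of class $\alpha$ the natural frequency $d\,\omega_\alpha$, which is zero if $\varphi>0$.
States that are constant on classes form an invariant set, on which Eq.~\eqref{eq:ks} is Eq.~\eqref{eq:template} with time multiplied by $d$.
The cycle of the template thus gives a periodic orbit of the reduced model on $\Graph$, with zero order parameter and a drifting phase difference.

Along this orbit, put $Z=\operatorname{diag}(e^{{\rm i}x_1},\dots,e^{{\rm i}x_n})$.
The Jacobian of Eq.~\eqref{eq:ks} is
\begin{align}\label{eq:jac}
 \re\big(e^{{\rm i}\varphi}Z^*\Adj Z\big)-d\,\operatorname{diag}(\Gamma)\, ,
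\end{align}
where the real part is taken entrywise and $\Gamma$ lists the damping of the class of each node.
The block of $\Adj$ between any two classes has constant row sums and constant column sums.
So the Jacobian preserves both the vectors that are constant on classes and the vectors with zero sum on each class.

On the first subspace it is $d$ times the Jacobian of the template.
The nontrivial multipliers there are stable, and (iii) holds, by Theorem~\ref{thm:template}.
On the second subspace, the term $\overline W$ of Eq.~\eqref{eq:R} contributes nothing.
Since $Z$ is unitary, Eq.~\eqref{eq:Rbound} shows that solutions of the linearized equation in this subspace satisfy
\begin{align}\label{eq:decay}
 \frac12\frac{{\rm d}}{{\rm d}t}\|v\|^2\le(\|R\|-cd)\,\|v\|^2\le-\frac{cd}{2}\,\|v\|^2\, .
\end{align}
The remaining multipliers are therefore stable too, which proves (ii).

\subsection{Bounded degree (Corollary~\ref{cor:main})}\label{app:lifts}
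Bilu and Linial~\cite[Theorem 3.1]{BL06} proved that the edges of any graph of maximal degree $d$ can be given signs so that the signed adjacency matrix $\Adj_s$ satisfies $\|\Adj_s\|\le C\sqrt{d\log^3d}$, with an absolute constant $C$.
The signs define a $2$-lift, that is, a graph with two copies of each node.
Its adjacency matrix acts as $\Adj$ on the vectors with equal values at the two copies, and as $\Adj_s$ on the vectors with opposite values.

Start from a graph of part (a) with $d$ so large that $C\sqrt{d\log^3d}\le c'd$.
This is possible because $c'$ depends only on the template and on $\epsilon$.
The lift is again a $d$-regular $(d,\epsilon)$-expander.
Giving both copies of a node the same phase lifts the cycle and leaves the dampings unchanged.
On vectors with equal values, the linearization is the one before the lift.
On vectors with opposite values, it is Eq.~\eqref{eq:jac} with $\Adj_s$ in place of $\Adj$, so Eq.~\eqref{eq:decay} holds with $\Adj_s$ in place of $R$.
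The lifted orbit is thus a stable drift cycle.
The degree and the dampings have not changed, so the step can be repeated any number of times.
This proves part (c).

\end{document}
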